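\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Phase Transition in the Minimal Penalty of the Semiparametric Bayesian Information Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For additive models with $p$ covariates and $K$ spline coefficients per component, a modified Bayesian information criterion (BIC) is known to be consistent when the noise is sub-Gaussian and $K\log p=o(n)$. We determine the smallest consistent penalty on both sides of this dimension bound. Below the bound it is $2\log p/n$ per component, for every noise with an exponential moment. Above the bound it is multiplied by the ratio of the optimal sub-Gaussian constant to the variance, and no multiple of $\log p/n$ suffices unless the noise is sub-Gaussian. For heavier tails it is given by Shannon's distortion-rate function of the noise. When $\log p$ is proportional to $n$ and the noise is Gaussian, the criterion remains consistent up to the exact dimension at which all procedures fail.

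\textbf{Keywords:} Additive models; Bayesian information criterion (BIC); Distortion-rate function; Minimal penalty; Selection consistency.
\end{abstract}

\section{Introduction}

When covariates greatly outnumber observations, some irrelevant covariates will fit the noise by chance. An information criterion must charge more for a covariate than can be gained in this way, but any excess charge removes weak signals. The smallest consistent penalty therefore determines what the criterion can detect.

For linear models this is well understood. Chen and Chen (2008) added a multiple of $\log p$ to the BIC penalty, Birg\'e and Massart (2007) established minimal penalties under Gaussian noise, and Fan, Shao and Zhou (2018) gave Gaussian approximations for the largest spurious correlation. For additive models fitted by splines, Huang, Horowitz and Wei (2010) used the penalty $K(\log n+\log p)/n$ per component. Lian (2011) studied its consistency under sub-Gaussian noise and the condition $K\log(pn)=o(n)$. With the usual choice $K\asymp n^{1/(2d+1)}$ for smoothness $d$, this condition reads $\log p=o(n^{2d/(2d+1)})$.

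Sharper results are available in several directions. General model selection theory leads to charges of order $(K+\log p)/n$ (Barron, Birg\'e and Massart, 1999). Wahl (2014) obtained selection at optimal rates under Gaussian noise, still requiring $K\log p\lesssim n$. Butucea and Stepanova (2017) found exact selection boundaries in Gaussian white noise. Zhang, Liu and Yang (2026) allow general designs and sub-Weibull noise, with a sufficiently large multiple of a power of $\log p$ as the penalty. Chen, Fan and Li (2018) showed that spurious correlations are larger in additive models than in linear ones. None of these works identifies the minimal penalty for non-Gaussian noise.

Lian's two assumptions suggest a question: does the sub-Gaussian constant of the noise actually affect the criterion, and does anything actually happen at $K\log p\asymp n$? Both assumptions look like devices of the proof, one for bounding quadratic forms and the other for bounding eigenvalues.

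In this paper we show that they are closely linked. For $K\log p\ll n$ the sub-Gaussian constant plays no role and may even be infinite. For $K\log p\gg n$ it determines the minimal penalty exactly. The reason is that a spline can isolate a knot interval, which holds about $n/K$ observations. Once $\log p$ exceeds this number, some irrelevant covariate fills whole knot intervals with errors from a tilted distribution. More generally, the spline fits on irrelevant covariates then compress the noise as well as an optimal lossy code. The same idea yields the exact limit on the dimension when $\log p\asymp n$.

Several ingredients have precedents. Our bounds on the spurious fit adapt the two halves of Shannon's source coding theorem (Cover and Thomas, 2006, Ch.~10) to splines and to vanishing rates. Russo and Zou (2016) bound selection bias by mutual information. The sub-Gaussian constant also governs standardized increments of a random walk (Shao, 1995; Kabluchko and Wang, 2014). Capacity formulas for support recovery were obtained by Jin, Kim and Rao (2011) for linear models and by Scarlett and Cevher (2017) for specified observation models.

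\section{Bayesian Information Criterion for Sub-exponential Dimensions}

Let $(Y_i,X_i)$, $i=1,\ldots,n$, be i.i.d.\ copies of $(Y,X)$, where $X\in[0,1]^p$ and
\[
Y=\mu+\sum_{j\in S_0}f_j(X_j)+\epsilon,\qquad S_0=\{1,\ldots,s\}.
\]
We use $Y$, $\epsilon$ and $f_j$ also for the corresponding vectors of $n$ sample values. Let $\mathcal G$ be the $(K+1)$-dimensional space of splines on $[0,1]$ of fixed order $q\ge2$ with equally spaced knots. For a submodel $S$, let $P_S$ be the orthogonal projection onto the span of the constant vector and the vectors $(g(X_{ij}))_{i\le n}$ with $g\in\mathcal G$, $j\in S$. Its rank is at most $|S|K+1$; we never need the design matrices to have full rank. For a deterministic $\lambda_n\ge0$, define
\[
BIC(S)=\log RSS(S)+\lambda_n|S|,\qquad RSS(S)=\|Y-P_SY\|^2 .
\]
The selected model $\hat S$ minimizes $BIC(S)$ over $|S|\le M$, where $M>s\ge1$ are fixed. Throughout we write
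\[
r=\frac{\log p}{n}.
\]

We work under the following conditions.
\begin{itemize}
\item[(c1)] Any $M+s$ covariates have a joint density on the unit cube that lies between two fixed positive constants. There is a set $J$ of mutually independent irrelevant covariates with $\log|J|\sim\log p$.
\item[(c2)] The noise is independent of $X$. Its law does not depend on $n$, and has mean zero and variance $\sigma^2\in(0,\infty)$.
\item[(c3)] $f_j=a_j\phi_j$, where $E\phi_j(X_j)=0$, $E\phi_j(X_j)^2=1$, and $\phi_j$ belongs to a fixed H\"older ball of smoothness $d\in(1/2,q)$. The amplitudes $a_j>0$ are bounded and may depend on $n$. We put $a=\min_{j\le s}a_j$.
\item[(c4)] $r\to0$ and $K/n+K^{-2d}=o(r)$.
\end{itemize}
The set $J$ is needed only for the negative results. It exists, for example, when the covariates form independent blocks of size $p^{o(1)}$. Condition (c4) says that searching over covariates costs more than estimating one component.

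Two features of the noise appear in the results. The first is its optimal sub-Gaussian constant
\[
\alpha^2=\sup_{t\ne0}\,2t^{-2}\log Ee^{t\epsilon}\in[\sigma^2,\infty].
\]
The second is its distortion-rate function
\[
D(\rho)=\inf\big\{E(\epsilon-E(\epsilon|W))^2:\ I(\epsilon;W)\le\rho\big\}.
\]
Here $W$ ranges over finite-valued variables jointly distributed with $\epsilon$, and $I$ is mutual information in nats. We distinguish three cases and define a level $v_n$ in each.
\begin{center}
\begin{tabular}{llll}
\hline
Case & Dimension & Noise & $v_n$\\
\hline
(A) & $Kr\to0$ & $Ee^{t|\epsilon|}<\infty$ for some $t>0$ & $2\sigma^2r$\\
(B) & $Kr\to\infty$ & $\alpha<\infty$ & $2\alpha^2r$\\
(C) & $Kr/\log(1/r)\to\infty$ & $E\epsilon^4<\infty$ & $\sigma^2-D(r)$\\
\hline
\end{tabular}
\end{center}

\begin{thm}\label{thm:1}
Under (c1)--(c4), the following hold in each of the three cases.
\begin{itemize}
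\item[(i)] If $\limsup\sigma^2\lambda_n/v_n<1$, then $P(\hat S=S_0)\to0$.
\item[(ii)] If $\liminf\sigma^2\lambda_n/v_n>1$ and $\lambda_n=o(a^2)$, then $P(\hat S=S_0)\to1$.
\item[(iii)] Suppose that all covariates are independent and $\lambda_n\to0$. Then $\lambda_n=o(a^2)$ in (ii) can be weakened to $\limsup\sigma^2\lambda_n/a^2<1$. If instead $\liminf\sigma^2\lambda_n/a^2>1$, then $P(\hat S=S_0)\to0$.
\end{itemize}
\end{thm}

We therefore call $v_n/\sigma^2$ the minimal penalty. For independent covariates, $v_n$ is also the smallest squared signal that can be recovered with any choice of $\lambda_n\to0$.

\begin{cor}\label{cor:1}
Assume (c1)--(c3) and $K\asymp n^{1/(2d+1)}$. For sub-Gaussian noise the minimal penalty is
\[
\begin{cases}
2\log p/n, & n^{1/(2d+1)}\ll\log p\ll n^{2d/(2d+1)},\\
2(\alpha^2/\sigma^2)\log p/n, & n^{2d/(2d+1)}\ll\log p\ll n.
\end{cases}
\]
For Laplace noise it is $2\log p/n$ in the first range, and is asymptotic to $\frac{\log p}{2n}\log\frac{n}{\log p}$ when $n^{2d/(2d+1)}\log n\ll\log p\ll n$.
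\end{cor}

For the contaminated normal law $0.9N(0,1)+0.1N(0,9)$, we have $\sigma^2=1.8$ and $\alpha^2=9$, so the constant moves from $2$ to $10$. For Laplace noise, the order $\log p\,\log(n/\log p)$ may be compared with the sufficient charge of order $(\log p)^2$ in Zhang, Liu and Yang (2026).

The next theorem shows that sub-Gaussianity in (B) and the dimension condition in (A) are both necessary.

\begin{thm}\label{thm:2}
Assume (c1)--(c4).
\begin{itemize}
\item[(i)] If $Kr\to\infty$ and $\alpha=\infty$, then $P(\hat S=S_0)\to0$ whenever $\lambda_n=O(r)$.
\item[(ii)] If $\liminf Kr>0$, $E\epsilon^4<\infty$ and $E\epsilon^3\ne0$, then there is $\delta>0$ such that $P(\hat S=S_0)\to0$ whenever $\lambda_n\le(2+\delta)r$.
\end{itemize}
\end{thm}

Thus, for noise with an exponential moment and nonzero skewness, the Gaussian value $2\log p/n$ is the minimal penalty if and only if $K\log p=o(n)$.

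\section{Bayesian Information Criterion for Exponential Dimensions}

We now replace (c4) by $r\to r_0\in[0,\infty)$ and $K\asymp n^{1/(2d+1)}$. In this section the covariates are i.i.d., with a fixed density bounded between positive constants. Conditions (c2) and (c3) hold with fixed $f_j$, and the noise has a density with finite differential entropy $h(\epsilon)$. For $T\subseteq S_0$ put
\[
f_T=\sum_{j\in T}f_j(X_j),\qquad I_T=h(\epsilon+f_T)-h(\epsilon),\qquad C^*=\min_{\emptyset\ne T\subseteq S_0}\frac{I_T}{|T|}.
\]

\begin{thm}\label{thm:3}
Under these assumptions the following hold.
\begin{itemize}
\item[(i)] Let $r_0>C^*$, and attach $f_1,\ldots,f_s$ to distinct covariates chosen uniformly at random. Every procedure recovers the relevant set with probability tending to $0$, even if it knows $\mu$, the $f_j$ and all the distributions.
\item[(ii)] If the noise is Gaussian, $r_0<C^*$ and $\lambda_n=(K\log n+2\log p)/n$, then $P(\hat S=S_0)\to1$.
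\item[(iii)] Let $s=1$, and let the noise density be positive, twice continuously differentiable and not Gaussian. Then there is $C'<C^*$ such that, for $r_0>C'$, $P(\hat S=S_0)\to0$ for every choice of $\lambda_n$.
\end{itemize}
\end{thm}

Part (i) is the usual strong converse of channel coding and serves as the benchmark. By part (ii), the extended BIC reaches this benchmark without knowing $s$, $\sigma$ or the components. For $s=1$, Shannon's coding theorem shows that $C^*$ is attainable when $f_1$ and the noise law are known. Part (iii) says that, among smooth positive noise densities, the BIC attains it only for the Gaussian.

\section{Conclusion and Discussion}

The condition $K\log p=o(n)$ marks a real change in the behavior of the semiparametric BIC, and this bears on the choice of $K$. In the second range of Corollary \ref{cor:1}, the number of knots that is optimal for estimation inflates the minimal penalty by $\alpha^2/\sigma^2$. Taking instead $K\asymp(n/\log p)^{\gamma}$ with $1/(2d)<\gamma<1$ satisfies (c4) and returns us to case (A), where $\alpha$ need not be known.

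Our consistency proofs are uniform over submodels. They therefore also apply to least squares refits of size at most $M$ along any penalized solution path that contains $S_0$ with probability tending to $1$. We have not determined the minimal penalty when $K\log p/n$ has a finite positive limit, nor the best $C'$ in Theorem \ref{thm:3}(iii). We have also kept $s$ and $M$ fixed.

\section*{Appendix: Proofs}

The letters $c,C$ denote generic positive constants. The inequalities of Bernstein, Efron--Stein and Talagrand can be found in Boucheron, Lugosi and Massart (2013). For a centered variable $y$ let
\[
V_y(\rho)=\sup\{E[E(y|W)^2]:\ W\text{ finite-valued},\ I(y;W)\le\rho\},
\]
so that $V:=V_\epsilon=\sigma^2-D$. The function $V_y$ is nondecreasing and vanishes at $0$. It is concave, because one may choose between two variables $W$ by an independent coin and record the coin. Hence $V_y(t\rho)\le tV_y(\rho)$ for $t\ge1$.

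\begin{lem}\label{lem:1}
\begin{itemize}
\item[(a)] $V(\rho)\le2\alpha^2\rho$.
\item[(b)] Fix $0<\beta<\alpha^2$. For all small $\rho$ there is a binary $W$ with $I(\epsilon;W)\le\rho$, $|E(\epsilon|W)|\le C$ and $E[E(\epsilon|W)^2]\ge2\beta\rho$.
\item[(c)] Let $E\epsilon^4<\infty$ and fix $\eta\in(0,1)$. For all small $\rho$ there is a $W$ taking $O(\log(1/\rho))$ values, with $I(\epsilon;W)\le\rho$ and $E[E(\epsilon|W)^2]\ge(1-\eta)V(\rho)$.
\end{itemize}
\end{lem}

\textit{Proof of Lemma \ref{lem:1}.} Parts (a) and (b) use the duality of Bobkov and G\"otze (1999).

(a) Put $\Lambda(u)=\sup_t\{tu-\log Ee^{t\epsilon}\}$. By the variational formula for relative entropy, a law with mean $u$ has relative entropy at least $\Lambda(u)$ with respect to the law of $\epsilon$. Applying this to the conditional laws given $W$ yields
\begin{equation}\label{eqn:dv}
E\Lambda(E(\epsilon|W))\le I(\epsilon;W).
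\end{equation}
Since $\Lambda(u)\ge u^2/(2\alpha^2)$, (a) follows.

(b) Fix $\beta'\in(\beta,\alpha^2)$. There is a bounded $\zeta=\zeta(\epsilon)\ge0$ with $E\zeta=1$ and $(E\zeta\epsilon)^2>2\beta'H$, where $H=E\zeta\log\zeta$. Indeed, if there were none, taking $\zeta\propto e^{t\epsilon}1\{|\epsilon|\le L\}$ would give
\[
\log E[e^{t\epsilon};|\epsilon|\le L]=tE\zeta\epsilon-E\zeta\log\zeta\le\beta't^2/2
\]
for all $t$ and large $L$, so that $\alpha^2\le\beta'$. As $E\zeta\epsilon\ne0$, we have $H>0$.

Let $P(W=1|\epsilon)=\pi\zeta$ with $\pi=\beta\rho/(\beta'H)$. Bounding the relative entropy given $W=0$ by the chi-squared divergence, we obtain
\[
I(\epsilon;W)\le\pi H+\pi^2\mathrm{Var}(\zeta)/(1-\pi)\le\rho
\]
for small $\rho$. The two conditional means are $E\zeta\epsilon$ and $-\pi E\zeta\epsilon/(1-\pi)$, and $\pi(E\zeta\epsilon)^2\ge2\beta\rho$.

(c) Take $W_0$ nearly attaining $V(\rho)$ and put $U=E(\epsilon|W_0)$. Set $W=0$ if $|U|\notin[\rho,1/\rho]$. Otherwise obtain $W$ by rounding $U$ towards zero to the grid $\pm\rho(1+\eta)^l$, $l\ge0$. Then $W$ takes $O(\log(1/\rho))$ values and $I(\epsilon;W)\le\rho$. Since $E(\epsilon|W)=E(U|W)$,
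\[
E[E(\epsilon|W)^2]\ge EU^2-E(U-W)^2\ge(1-\eta^2)EU^2-\rho^2(1+E\epsilon^4).
\]
By (b), $\rho^2=o(V(\rho))$, which proves (c). \hfill$\Box$

\medskip
The next lemma bounds the spurious fit from above for an arbitrary design.

\begin{lem}\label{lem:2}
Let $y\in\mathbb R^n$ have i.i.d.\ centered entries with $Ey_1^4\le C$. Let $\mathcal P$ be a family, independent of $y$, of at most $e^{n\rho}$ orthogonal projections of rank $O(K)$, where $K=o(n\rho)$. Then
\[
\max_{P\in\mathcal P}\|Py\|\le\{(1+o(1))nV_{y_1}(\rho)\}^{1/2}+O_P(n^{1/4}).
\]
\end{lem}

\textit{Proof of Lemma \ref{lem:2}.} Condition on $\mathcal P$. Let $\mathcal N$ be a union of $\eta$-nets of the unit spheres of the ranges, with $\eta\to0$ so slowly that
\[
\log|\mathcal N|\le n\rho+CK\log(3/\eta)=(1+o(1))n\rho.
\]
Then $(1-\eta)\max_P\|Py\|\le Z:=\max_{w\in\mathcal N}w^\top y$. Let $W$ be the maximizer. Independence of the entries gives $\sum_iI(y_i;W)\le I(y;W)\le\log|\mathcal N|$. By the Cauchy--Schwarz inequality and concavity,
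\[
EZ=E[W^\top E(y|W)]\le\Big\{\sum_iE[E(y_i|W)^2]\Big\}^{1/2}\le\big\{nV_{y_1}(n^{-1}\log|\mathcal N|)\big\}^{1/2}.
\]
Replacing $y_i$ by an independent copy $y_i'$ lowers $Z$ by at most $|W_i||y_i-y_i'|$. The Efron--Stein inequality therefore gives
\[
\mathrm{Var}(Z)\le E\sum_iW_i^2(y_i^2+Ey_1^2)\le E\max_iy_i^2+Ey_1^2\le C\sqrt n .
\]
Chebyshev's inequality completes the proof. \hfill$\Box$

\medskip
For the lower bound, we plant a dependence between the noise and a covariate, and show that some irrelevant covariate imitates it.

\begin{lem}\label{lem:3}
Assume (c1), $r=O(1)$ and $K=o(nr)$, and fix $\eta\in(0,1/2)$. Let $y$ have i.i.d.\ centered entries and be independent of the covariates in $J$. Then
\begin{equation}\label{eqn:low}
\max_{j\in J}\|P_{\{j\}}y\|^2\ge nz_n-o_P(nr)
\end{equation}
under either of the following conditions.
\begin{itemize}
\item[(a)] For each $j\in J$ there are $g_j\in\mathcal G$ and a law $Q_j$ for $(y_1,X_{1j})$ that has the true first marginal and has density $\ell_j$ with respect to the true joint law. With $\gamma_j=2y_1g_j(X_{1j})-g_j(X_{1j})^2$, uniformly in $j$,
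\[
E_{Q_j}\log\ell_j\le(1-\eta)r,\qquad E_{Q_j}\gamma_j\ge z_n,
\]
and $\log\ell_j$ and $\gamma_j$ have variance $o(nr^2)$ under $Q_j$.
\item[(b)] There is a $W$ taking $m=o(Kr)$ values, with $I(y_1;W)\le(1-2\eta)r$, such that $U=E(y_1|W)$ satisfies $EU^2\ge z_n$ and $Ey_1^2U^2=O(1)$.
\end{itemize}
\end{lem}

\textit{Proof of Lemma \ref{lem:3}.} (a) Fix $\delta>0$. Let $A_j$ be the event that the sample sum of $\log\ell_j$ is at most $(1-\eta/2)nr$ and the sample sum of $\gamma_j$ is at least $n(z_n-\delta r)$. The latter sum equals $\|y\|^2-\|y-g_j\|^2$, so it is at most $\|P_{\{j\}}y\|^2$. It thus suffices to show that some $A_j$ occurs.

Chebyshev's inequality gives $Q_j^n(A_j)\to1$ uniformly in $j$. The vector $y$ has its true law under every $Q_j^n$. Hence, by Markov's inequality, $\sum_{j\in J}Q_j^n(A_j|y)\ge|J|/2$ with probability tending to $1$. The bound on the likelihood ratio on $A_j$ gives
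\[
P(A_j|y)\ge p^{-(1-\eta/2)}Q_j^n(A_j|y).
\]
Given $y$, the $A_j$ are independent. The conditional probability that none occurs is then at most $\exp\{-|J|p^{-(1-\eta/2)}/2\}\to0$.

(b) Let $\pi_w=P(W=w)$ and $\theta=Cm/K=o(r)$. Choose disjoint intervals $\Delta_w\subset[0,1]$ with $P(X_j\in\Delta_w)=(1-\theta)\pi_w$, each followed by a gap of probability $\theta/m$. The density of $X_j$ is bounded, so for large $C$ every gap is longer than the support of a B-spline. Give the coefficient $E(y_1|W=w)$ to each B-spline whose support meets $\Delta_w$, and zero to the remaining ones. As B-splines sum to one, the resulting $g_j$ equals $E(y_1|W=w)$ on $\Delta_w$.

Define $Q_j$ by drawing $(y_1,W)$ and then drawing $X_{1j}$ from its law conditioned on $\Delta_W$. Under $Q_j$,
\[
\gamma_j=2y_1U-U^2,\qquad \log\ell_j=\iota-\log(1-\theta),\qquad \iota=\log\frac{P(W|y_1)}{\pi_W}.
\]
The means of $\gamma_j$ and $\log\ell_j$ are $EU^2$ and $I(y_1;W)+o(r)$. Since $EU^4\le Ey_1^2U^2$, we have $E\gamma_j^2=O(1)$. The inequality $x\log^2x\le1$ on $(0,1]$ gives $E\iota_-^2\le1$ and $E\iota_+^2\le\sum_w\pi_w\log^2\pi_w\le m$. Both variances are thus $O(m)=o(nr^2)$, and (a) applies. \hfill$\Box$

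\begin{lem}\label{lem:4}
Assume (c1), (c2), (c4) and one of (A)--(C). Then, for $0\le k\le M$,
\begin{align}
\max_{|S|\le M,\ |S\setminus S_0|=k}\|P_S\epsilon\|^2&\le(k+o_P(1))nv_n,\label{eqn:up}\\
\max_{j\in J}\|P_{\{j\}}\epsilon\|^2&\ge(1-o_P(1))nv_n.\label{eqn:down}
\end{align}
\end{lem}

\textit{Proof of Lemma \ref{lem:4}.} In every case $v_n\ge cr$; in case (C) this follows from Lemma \ref{lem:1}(b). For $k=0$, use $E\|P_{S_0}\epsilon\|^2\le\sigma^2(sK+1)=o(nr)$. For $k\ge1$ there are at most $2^sp^k$ submodels.

\textit{Cases (B) and (C).} Here $nr^2\gg Kr\to\infty$, so $n^{1/4}=o(\sqrt{nv_n})$. Lemma \ref{lem:2} with $\rho=kr+s/n$, concavity and Lemma \ref{lem:1}(a) give (\ref{eqn:up}). For (\ref{eqn:down}), apply Lemma \ref{lem:3}(b) to the variable $W$ of Lemma \ref{lem:1}(b) in case (B), or of Lemma \ref{lem:1}(c) in case (C), with $\rho=(1-2\eta)r$. In case (C) note that $E\epsilon^2U^2\le E\epsilon^4$ and $V(\rho)\ge(1-2\eta)V(r)$. Then let $\eta\downarrow0$ and, in case (B), $\beta\uparrow\alpha^2$.

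\textit{Case (A), upper bound.} Every additive spline $g$ in at most $M$ covariates satisfies
\[
\|g\|_\infty^2\le CK\,Eg(X)^2.
\]
To see this, write $g$ as a constant plus components with Lebesgue integral zero. These terms are orthogonal under Lebesgue measure, and each is a polynomial of fixed degree on intervals of length of order $1/K$. The joint density is bounded below, which gives the inequality.

Fix $\eta\in(0,1/4)$. For each $S$, take an $\eta$-net, of size $e^{O(K)}$, of the $L^2(P)$ unit sphere of its additive splines. For a net point $g$, Bernstein's inequality gives
\[
P\Big(\Big|n^{-1}\sum_ig(X_i)^2-1\Big|>\eta\Big)\le2e^{-c\eta^2n/K}.
\]
Since $n/K\gg nr\gg K$, a union bound applies to all net points of all submodels. By the net bound for quadratic forms, $n^{-1}\sum_ig(X_i)^2\ge1-2\eta$ on all these spheres, with probability tending to $1$.

Put $t=\{2(k+\eta)r\}^{1/2}/\sigma$. Then $t\|g\|_\infty\to0$ uniformly, so the exponential moment gives $Ee^{t\epsilon g(X)}=1+(1+o(1))\sigma^2t^2/2$. Consequently
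\[
P\Big(\sum_i\epsilon_ig(X_i)>n\sigma^2t\Big)\le p^{-(k+\eta-o(1))}.
\]
Another union bound shows that, with probability tending to $1$, for all the submodels in (\ref{eqn:up}),
\[
\|P_S\epsilon\|^2=\sup_g\frac{\{\sum_i\epsilon_ig(X_i)\}^2}{\sum_ig(X_i)^2}\le\frac{2(k+\eta)\sigma^2nr}{(1-\eta)^2(1-2\eta)}.
\]
Now let $\eta\downarrow0$.

\textit{Case (A), lower bound.} Let $\xi$ be $\epsilon1\{|\epsilon|\le L\}$ standardized to mean zero and variance one, and let $\kappa=E\epsilon\xi$. Since $\kappa\xi$ is the projection of $\epsilon$ on the span of $1$ and $\xi$,
\[
\kappa^2\ge\sigma^2-E[\epsilon^2;|\epsilon|>L].
\]
Take $u\in\mathcal G$ with $Eu(X_j)=0$ and $\|\xi\|_\infty\|u\|_\infty\le1/2$, and set $\ell_j=1+\xi u(X_j)$ and $g_j=\kappa u$. This $Q_j$ preserves both marginals. Direct calculation and the expansion of $(1+x)\log(1+x)$ give
\begin{equation}\label{eqn:tilt}
E_{Q_j}\gamma_j=\kappa^2Eu^2,\qquad E_{Q_j}\log\ell_j=\tfrac12Eu^2-\tfrac16E\xi^3Eu^3+O(E\xi^4Eu^4).
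\end{equation}
Under $Q_j$, both $\gamma_j$ and $\log\ell_j$ have second moment $O(Eu^2)$. This is $o(nr^2)$ whenever $Eu^2=O(r)$. Fix $L$ and take $u$ linear with $Eu^2=2(1-2\eta)r$. Lemma \ref{lem:3}(a) applies with $z_n=2(1-2\eta)\kappa^2r$. Letting $L\to\infty$ and $\eta\downarrow0$ proves (\ref{eqn:down}). \hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{thm:1}.} Each $f_j$ is a spline plus a remainder $b_j$ with $\|b_j\|_\infty\le CK^{-d}$ (de Boor, 2001). For a submodel $S$, put
\[
T=S_0\setminus S,\qquad k=|S\setminus S_0|,\qquad a_T^2=\sum_{j\in T}a_j^2,\qquad b=\sum_{j\in S\cap S_0}b_j.
\]
Then
\begin{equation}\label{eqn:rss}
RSS(S)=\|(I-P_S)(\epsilon+b+f_T)\|^2.
\end{equation}
There are at most $2^s$ pairs $(b,f_T)$. They satisfy $\|b\|^2=o(nr)$, $\epsilon^\top b=o_P(nr)$, $\|f_T\|\le C\sqrt n\,a_T$ and $\epsilon^\top f_T=O_P(\sqrt n\,a_T)$. In particular $RSS(S_0)=\|\epsilon\|^2+o_P(nr)=(1+o_P(1))n\sigma^2$.

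\textit{Part 1: penalties that are too small.} For $j\in J$, (\ref{eqn:rss}) gives
\[
RSS(S_0)-RSS(S_0\cup\{j\})\ge(\|P_{\{j\}}\epsilon\|-\|b\|)_+^2-o_P(nr).
\]
Using $\log(x/x')\ge(x-x')/x$, we reach the following conclusion under (c1)--(c4) alone.
\begin{itemize}
\item[$(*)$] If (\ref{eqn:low}) holds for $y=\epsilon$ with $z_n\ge cr$, and $\limsup\sigma^2\lambda_n/z_n<1$, then $P(\hat S=S_0)\to0$.
\end{itemize}
Together with (\ref{eqn:down}), this proves (i).

\textit{Part 2: consistency.} Expanding (\ref{eqn:rss}) and using (\ref{eqn:up}), we have, uniformly in $S$,
\begin{align}
RSS(S)-RSS(S_0)={}&\|(I-P_S)f_T\|^2-\|P_S\epsilon\|^2\nonumber\\
&+O_P(\sqrt{nv_n})\|P_Sf_T\|+o_P(nv_n+na_T^2).\label{eqn:main}
\end{align}
Under the conditions of (ii), $v_n\to0$. If $T=\emptyset$ and $k\ge1$, it follows that
\[
BIC(S)-BIC(S_0)\ge k\lambda_n-(k+o_P(1))v_n/\sigma^2,
\]
which is positive for all such $S$ with probability tending to $1$.

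If $T\ne\emptyset$, let $j\in T$ have the largest $a_j$, and condition on the covariates in $(S\cup T)\setminus\{j\}$. By (c1), the variables $\phi_j(X_{ij})$ are then independent and bounded, with variances at least $c$. The quantity $F=\|(I-P_S)f_T\|/a_j$ is a convex $1$-Lipschitz function of them, and $EF^2\ge c(n-MK-1)$. Talagrand's inequality for such functions states that $P(|F-\mathrm{med}\,F|>t)\le4e^{-ct^2}$. Hence $F\ge c\sqrt n$ except with probability $4e^{-cn}$.

There are only $e^{o(n)}$ submodels, so $\|(I-P_S)f_T\|^2\ge cna_T^2$ for all of them with probability tending to $1$. Since $v_n$ and $\lambda_n$ are $o(a^2)$, (\ref{eqn:main}) gives $BIC(S)-BIC(S_0)\ge ca_T^2-s\lambda_n>0$. This proves (ii).

\textit{Part 3: independent covariates.} Now $\|f_T\|^2=(1+o_P(1))na_T^2$. For $j\in S_0$, the vector $\phi_j$ is independent of $\{P_S:j\notin S\}$. Its entries are bounded, hence sub-Gaussian, so Lemmas \ref{lem:1}(a) and \ref{lem:2} give $\max_{S\not\ni j}\|P_S\phi_j\|=o_P(\sqrt n)$. Thus (\ref{eqn:main}) becomes
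\begin{equation}\label{eqn:ind}
RSS(S)-RSS(S_0)=na_T^2-\|P_S\epsilon\|^2+o_P(nv_n+na_T^2).
\end{equation}
For the first claim of (iii), choose $\eta>0$ such that eventually $a^2\ge(1+2\eta)\sigma^2\lambda_n$ and $v_n\le(1-2\eta)\sigma^2\lambda_n$. With probability tending to $1$, every $S\ne S_0$ satisfies
\[
RSS(S)/RSS(S_0)\ge1+(|T|-k+\eta)\lambda_n.
\]
Therefore $BIC(S)-BIC(S_0)\ge\eta\lambda_n-O(\lambda_n^2)>0$.

For the second claim, part (i) covers any subsequence on which $\sigma^2\lambda_n<v_n/2$. On the remaining indices, let $S$ be $S_0$ without its weakest component. By (\ref{eqn:ind}), $BIC(S)-BIC(S_0)\le a^2/\sigma^2-\lambda_n+o_P(\lambda_n)$, which is negative with probability tending to $1$. \hfill$\Box$

\medskip
\textbf{Proof of Corollary \ref{cor:1}.} It remains only to show that $V(\rho)\sim\rho\log(1/\rho)$ as $\rho\to0$ for the density $e^{-|x|}/2$, which has $\sigma^2=2$.

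For the lower bound, let $W=1\{\epsilon>x\}$, with $x>0$ chosen so that $W$ has entropy $\rho$. Then $P(W=1)\sim\rho/\log(1/\rho)$ and $E(\epsilon|W=1)\sim\log(1/\rho)$.

For the upper bound, let $U=E(\epsilon|W)$ with $I(\epsilon;W)\le\rho$, and put $L=(1+\eta)\log(1/\rho)$. Here $\Lambda(u)\sim u^2/4$ at zero and $\Lambda(u)\sim|u|$ at infinity, so (\ref{eqn:dv}) gives $E[U^2;|U|\le L]\le(1+o(1))L\rho$. For fixed $t\in(1/(1+\eta),1)$ and small $\rho$, Jensen's inequality gives
\[
E[U^2;|U|>L]\le L^2e^{-tL}Ee^{t|\epsilon|}=o(\rho).
\]
Let $\eta\downarrow0$. \hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{thm:2}.} (i) For every fixed $\beta$, Lemmas \ref{lem:1}(b) and \ref{lem:3}(b) with $\rho=r/2$ give (\ref{eqn:low}) with $z_n=\beta r$. No fourth moment is needed, since $E(\epsilon|W)$ is bounded. Now apply $(*)$.

(ii) We use (\ref{eqn:tilt}) with a localized $u$. Suppose $E\epsilon^3>0$; otherwise change the sign of $u$. Fix a small $\tau>0$ with $\tau^2<\liminf Kr$. The constants below do not depend on $\tau$ or $j$.

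Let $B$ be a sum of $\lceil Kr/\tau^2\rceil$ distinct B-splines. Then $0\le B\le1$, and $EB(X_j)^l\asymp r/\tau^2\to0$ for $l=1,2,3$. Let $u$ be the positive multiple of $B-EB(X_j)$ for which $Eu^2=2(1+\tau^{3/2})r$. For large $n$ the multiplier is of order $\tau$, so
\[
\|u\|_\infty\le C\tau,\qquad Eu^3\ge c\tau Eu^2,\qquad Eu^4\le C\tau^2Eu^2 .
\]
Take $L=c'/\tau$, with $c'$ small enough that $\|\xi\|_\infty\|u\|_\infty\le1/2$. For small $\tau$ we have $E\xi^3\ge c$, $E\xi^4\le C$ and $\kappa^2\ge\sigma^2-C\tau^2$. By (\ref{eqn:tilt}),
\begin{align*}
E_{Q_j}\log\ell_j&\le(1+\tau^{3/2})(1-c\tau+C\tau^2)r,\\
E_{Q_j}\gamma_j&\ge2(1+\tau^{3/2})(\sigma^2-C\tau^2)r.
\end{align*}
For small fixed $\tau$, the first coefficient of $r$ is below $1$ and the second is above $2\sigma^2$. Lemma \ref{lem:3}(a) and $(*)$ complete the proof. \hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{thm:3}.} (i) Choose $T$ and $\eta>0$ with $I_T+\eta<|T|r_0$. Condition on the positions of the components outside $T$, and let $\mathbb P_{\mathbf j}$ be the law of the data when those in $T$ have positions $\mathbf j$. Let $\mathbb P_*$ be the law under which $Y-\mu-f_{S_0\setminus T}$ is independent of $X$ and distributed as $\epsilon+f_T$.

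By the law of large numbers, $\log(d\mathbb P_{\mathbf j}/d\mathbb P_*)=nI_T+o_P(n)$ under $\mathbb P_{\mathbf j}$, and its law does not depend on $\mathbf j$. If $A_{\mathbf j}$ is the event that the procedure returns the set corresponding to $\mathbf j$, then
\[
\mathbb P_{\mathbf j}(A_{\mathbf j})\le o(1)+e^{n(I_T+\eta)}\mathbb P_*(A_{\mathbf j}).
\]
There are at least $(p-s)^{|T|}$ values of $\mathbf j$, and $\sum_{\mathbf j}\mathbb P_*(A_{\mathbf j})\le s!$. Averaging over $\mathbf j$ proves (i).

(ii) We keep the notation of (\ref{eqn:rss}), where now $\|b\|^2=O(K)$, $RSS(S_0)/n\to\sigma^2$ in probability, and $\lambda_n\to2r_0$.

\textit{Underfitted models.} Fix $T\ne\emptyset$ and $k$. The vector $y=\epsilon+f_T$ is independent of the projections $P_S$ with $S\cap T=\emptyset$. The Gaussian law maximizes entropy for a given variance, so for any $W$,
\[
I(y_1;W)\ge h(y_1)-\tfrac12\log\{2\pi e\,E(y_1-E(y_1|W))^2\}.
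\]
This gives Shannon's lower bound $Ey_1^2-V_{y_1}(\rho)\ge\sigma^2e^{2I_T-2\rho}$. Apply Lemma \ref{lem:2} with $\rho=kr_0+\eta$ and let $\eta\downarrow0$. Uniformly over the submodels with this $T$ and $k$,
\[
RSS(S)/n\ge\sigma^2e^{2I_T-2kr_0}-o_P(1).
\]
Therefore
\begin{align*}
BIC(S)-BIC(S_0)&\ge2I_T-2kr_0+2(k-|T|)r_0-o_P(1)\\
&=2(I_T-|T|r_0)-o_P(1),
\end{align*}
and $I_T>|T|r_0$ by assumption.

\textit{Overfitted models.} Condition on $X$, and first suppose $b=0$. Enlarge the range of $P_S$, if necessary, so that its dimension exceeds the rank of $P_{S_0}$ by exactly $kK$. This can only lower $RSS(S)$. The ratio $RSS(S)/RSS(S_0)$ then has a beta law with parameters $\nu_1=n/2-O(K)$ and $\nu_2=kK/2\ge1$. Its distribution function at $x$ is at most
\[
\frac{\Gamma(\nu_1+\nu_2)}{\Gamma(\nu_1+1)\Gamma(\nu_2)}x^{\nu_1}\le\frac{n^{\nu_2}x^{\nu_1}}{\Gamma(\nu_2)} .
\]
At $x=e^{-k\lambda_n}$ this bound is $p^{-k}e^{O(K)}/\Gamma(kK/2)$. Summing over $S$, the probability that some $S\supsetneq S_0$ has $BIC(S)\le BIC(S_0)$ is at most $e^{-cK\log K}$.

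For general $b$, the likelihood ratio of $\epsilon+b$ to $\epsilon$ has second moment $e^{\|b\|^2/\sigma^2}=e^{O(K)}$. By the Cauchy--Schwarz inequality, the probability still tends to $0$.

(iii) Put $F=f_1(X_1)$ and $y_1=F+\epsilon$, so that $I(y_1;F)=C^*$ and $E(y_1-F)^2=\sigma^2$. We perturb the joint law of $(F,y_1)$ so as to lower both quantities.

Write the noise density as $e^{\psi}$. As it is not Gaussian, there are $e_1,e_2$ with $\psi''(e_1)\ne\psi''(e_2)$. Fix $u_0$ in the support of $F$, which is a nondegenerate interval. Let $U$ have the law of $F$ given $|F-u_0|<\delta$. Independently, let $Z_l$ be uniform on $(u_0+e_l-\delta,u_0+e_l+\delta)$. Define signed measures $\omega_1,\omega_2$ by
\[
\int G\,d\omega_l=\frac{E[(U-EU)(Z_l-EZ_l)G(U,Z_l)]}{\mathrm{Var}(U)\,\mathrm{Var}(Z_l)} .
\]
Both marginals of $\omega_l$ vanish. For twice continuously differentiable $G$, the integral is a weighted average of $\partial_u\partial_zG$ over the square of side $2\delta$ centered at $(u_0,u_0+e_l)$. This follows by applying, in each variable, the identity $\mathrm{Cov}(U,g(U))=\frac12E(U-U')(g(U)-g(U'))$, where $U'$ is an independent copy of $U$. Hence
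\[
\int(z-u)^2d\omega_l=-2,\qquad\int\psi(z-u)\,d\omega_l\to-\psi''(e_l)\quad(\delta\to0).
\]
For small $\delta$ the two pairs of integrals are linearly independent. So some linear combination $\omega$ of $\omega_1$ and $\omega_2$ makes both integrals negative.

The measure $\omega$ has a bounded, compactly supported density with respect to the law of $(F,y_1)$. Adding $t\omega$ to that law therefore gives, for small $t>0$, a probability law with the same marginals. The derivatives at $t=0$ of the mean squared difference and of the mutual information are exactly the two negative integrals. Fix such a small $t$ and round the first coordinate to a fine grid. We obtain a finite-valued $W$ with
\[
C':=I(y_1;W)<C^*,\qquad E(y_1-E(y_1|W))^2<\sigma^2 .
\]
If $r_0>C'$, Lemma \ref{lem:3}(b) with $y=Y-\mu$ gives
\[
\min_{j>1}RSS(\{j\})/n\le E(y_1-E(y_1|W))^2+o_P(1).
\]
On the other hand, $RSS(\{1\})/n\to\sigma^2$ in probability. All these submodels have the same penalty, so $P(\hat S=S_0)\to0$. \hfill$\Box$

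\section*{References}
\begin{description}
\item Barron, A., Birg\'e, L. and Massart, P. (1999). Risk bounds for model selection via penalization. \textit{Probab. Theory Related Fields} 113.
\item Birg\'e, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. \textit{Probab. Theory Related Fields} 138.
\item Bobkov, S. G. and G\"otze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \textit{J. Funct. Anal.} 163.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \textit{Concentration Inequalities}. Oxford University Press.
\item Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. \textit{Electron. J. Stat.} 11.
\item Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. \textit{Biometrika} 95.
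\item Chen, Z., Fan, J. and Li, R. (2018). Error variance estimation in ultrahigh-dimensional additive models. \textit{J. Amer. Statist. Assoc.} 113.
\item Cover, T. M. and Thomas, J. A. (2006). \textit{Elements of Information Theory}, 2nd ed. Wiley.
\item de Boor, C. (2001). \textit{A Practical Guide to Splines}, revised ed. Springer.
\item Fan, J., Shao, Q.-M. and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. \textit{Ann. Statist.} 46.
\item Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. \textit{Ann. Statist.} 38.
\item Jin, Y., Kim, Y.-H. and Rao, B. D. (2011). Limits on support recovery of sparse signals via multiple-access communication techniques. \textit{IEEE Trans. Inform. Theory} 57.
\item Kabluchko, Z. and Wang, Y. (2014). Limiting distribution for the maximal standardized increment of a random walk. \textit{Stochastic Process. Appl.} 124.
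\item Lian, H. (2011). Semiparametric Bayesian information criterion for model selection in ultra-high dimensional additive models. arXiv:1107.4861.
\item Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \textit{Proc. AISTATS}.
\item Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. \textit{IEEE Trans. Inform. Theory} 63.
\item Shao, Q.-M. (1995). On a conjecture of R\'ev\'esz. \textit{Proc. Amer. Math. Soc.} 123.
\item Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.
\item Zhang, Y., Liu, W. and Yang, Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.
\end{description}

\end{document}
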